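# Unbounded iterates of subgradient projections and mappings of type (P) in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth, strictly convex, and reflexive real Banach space. We prove that all cutter mappings of type (P) on $E$ have bounded orbits if and only if $E$ is a Hilbert space or $\dim E\le 2$. In these cases the orbits converge weakly, provided that every asymptotic fixed point is a fixed point. In every other case there are three half spaces with a common interior point for which a subgradient projection method and cyclic metric projections diverge exponentially. For each $p\in(1,\infty)\setminus\{2\}$, we also find two intersecting closed convex sets in $\ell_p^3$ with an unbounded sequence of alternating metric projections, and a maximal monotone operator on $\ell_p^4$ which has a zero and whose metric resolvent has an unbounded orbit. Such an operator exists on a suitable three-dimensional space as well, and three is the least possible dimension.

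*2020 Mathematics Subject Classification.* 47H05, 47J25, 46C15.

*Key words and phrases.* Cutter mapping, mapping of type (P), metric projection, proximal point algorithm, subgradient projection.

## 1. Introduction

This paper has two purposes. The first is to determine the smooth, strictly convex, and reflexive Banach spaces in which fixed points of cutter mappings of type (P) can be found by plain iteration. The second is to show that the proximal point algorithm with metric resolvents can diverge in finite dimensions.

Let $E$ be such a space and $J$ its normalized duality mapping. Following Aoyama, Kohsaka, and Takahashi [4], we say that $T\colon E\to E$ is of type (P) if
$$\langle Tx-Ty,J(x-Tx)-J(y-Ty)\rangle\ge0\qquad(x,y\in E).$$
Following Kimura and Saejung [12], we call $T$ a cutter mapping of type (P) if its fixed point set $\mathcal F(T)$ is nonempty and
$$\langle Tx-u,J(x-Tx)\rangle\ge0\qquad(x\in E,\ u\in\mathcal F(T)).\tag{1.1}$$
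Metric projections and the metric resolvents $J_A=(I+J^{-1}A)^{-1}$ of maximal monotone operators are of type (P). Subgradient projections are cutter mappings of type (P).

In a Hilbert space, iterating these mappings gives the projection methods of Halperin [9] and Bregman [7], the subgradient method of Polyak [16], and the proximal point algorithm studied by Rockafellar [18]. Their weak convergence follows from one argument, since (1.1) makes the distance to each solution nonincreasing; see [6].

In Banach spaces, Aoyama and Kohsaka [2, 3] obtained convergence by modifying the iteration. They either add a hybrid or shrinking projection step, or replace $T$ by
$$S=J^{-1}\bigl(J-\beta J(I-T)\bigr).\tag{1.2}$$
In a Hilbert space, $S=T$ when $\beta=1$. This raises the question whether the modifications are needed. We obtain the following answers.

- All cutter mappings of type (P) on $E$ have bounded orbits exactly when $E$ is a Hilbert space or $\dim E\le2$. The same criterion holds for subgradient projections, and for cyclic metric projections onto three intersecting half spaces or three hyperplanes through the origin (Theorem 4.3). In the half space counterexample, no choice of order, weights, or nonnegative step sizes restores convergence to a solution (Theorem 4.2).
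- In $\ell_p^3$, where $1<p<\infty$ and $p\ne2$, two intersecting closed convex sets already produce unbounded alternating metric projections (Theorem 5.1).
- In $\ell_p^4$, for the same $p$, a single mapping of type (P) with a fixed point can have an unbounded orbit. This also happens in a certain three-dimensional space, and for certain real analytic norms on $\mathbb R^5$ arbitrarily close to the Euclidean norm (Theorem 7.3).

The closest earlier results concern stronger properties than boundedness. Stiles [19] showed that, in dimension at least three, only Hilbert spaces have the property that alternating projections onto any two subspaces converge *to the metric projection onto their intersection*; see also Bargetz and Luggin [5]. Németh [14] characterized inner product spaces by the linearity of certain metric projections. Ohta [15] characterized them by the contractivity of gradient flows of convex functions. The failure of these properties does not exclude convergence to some solution. Karimireddy et al. [11] gave examples in which the sign subgradient method, associated with the nonsmooth maximum norm, does not approach a solution.

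Section 2 fixes notation and lists the results that we quote. Section 3 treats planes and Hilbert spaces, and Section 4 completes the characterization. Section 5 deals with two convex sets. In Section 6 we show how long finite orbits of different resolvents can be joined into an unbounded orbit of one resolvent. Section 7 applies this to the proximal point algorithm.

## 2. Preliminaries

From now on, $E$ is a smooth, strictly convex, and reflexive real Banach space. We write $d(x,C)$ for the distance from $x$ to $C$, and $[t]_+=\max\{t,0\}$. An orbit of $T$ is a sequence $\{T^nx\}$.

We use the following standard facts; see [20]. The dual $E^*$ is smooth and strictly convex. The mapping $J\colon E\to E^*$ is a bijection with $J(tx)=tJx$ for $t\in\mathbb R$. Its inverse is the Gâteaux derivative of $\|\cdot\|^2/2$ on $E^*$ and is norm-to-weak continuous. If $\dim E<\infty$, then $E$ is uniformly convex and $J$ is a homeomorphism.

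When $E=\ell_p^n$, we put $q=p/(p-1)$ and $\psi(s)=|s|^{q-1}\operatorname{sgn}s$. Then
$$J^{-1}a=\|a\|_q^{2-q}\bigl(\psi(a_1),\dots,\psi(a_n)\bigr)\qquad(a\neq0).\tag{2.1}$$

The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$. For $z\in C$, we have [20, Corollary 6.5.5]
$$z=P_Cx\iff\langle z-y,J(x-z)\rangle\ge0\ \text{ for all }y\in C.\tag{2.2}$$
Hence $P_C$ is a cutter mapping of type (P). If $f\in E^*\setminus\{0\}$ and $H=\{x:\langle x,f\rangle\le0\}$, then
$$P_Hx=x-\frac{[\langle x,f\rangle]_+}{\|f\|^2}J^{-1}f,\qquad P_{\ker f}\,x=x-\frac{\langle x,f\rangle}{\|f\|^2}J^{-1}f.\tag{2.3}$$

Let $g\colon E\to\mathbb R$ be continuous and convex with $\{g\le0\}\ne\emptyset$, and let $h$ be a selection of $\partial g$. The subgradient projection $P_{g,h}$ fixes the points of $\{g\le0\}$, and is given elsewhere by
$$P_{g,h}x=x-\frac{g(x)}{\|h(x)\|^2}J^{-1}h(x).$$

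An asymptotic fixed point of $T$ is the weak limit of a sequence $\{z_n\}$ with $z_n-Tz_n\to0$. A sequence $\{T_n\}$ with a common fixed point satisfies the condition (Z2) if, for each bounded $\{z_n\}$ with $z_n-T_nz_n\to0$ and $z_n-z_{n+1}\to0$, all weak cluster points of $\{z_n\}$ are common fixed points. A constant sequence $T_n=T$ with $\mathcal F(T)\ne\emptyset$ satisfies (Z2) if all asymptotic fixed points of $T$ are fixed points.

**Lemma 2.1** ([3, Lemma 5.1]). *The mapping $P_{g,h}$ is a cutter mapping of type (P) with fixed point set $\{g\le0\}$. If $g$ is bounded on bounded sets, then all its asymptotic fixed points are fixed points.*

A subset of $E\times E^*$ is monotone if $\langle x-y,a-c\rangle\ge0$ for any two of its elements $(x,a)$ and $(y,c)$. If in addition $c=J(x-y)$, this inequality gives
$$\|c\|^2\le\langle x-y,a\rangle\quad\text{and hence}\quad\|c\|\le\|a\|.\tag{2.4}$$
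Every monotone set lies in the graph of a maximal monotone operator, and such graphs are norm closed. Continuous affine monotone operators and subdifferentials of proper lower semicontinuous convex functions are maximal monotone. The latter include the normal cone operator $N_Q$ of a nonempty closed convex set $Q$.

**Theorem 2.2** (Rockafellar [17]). *Let $A\colon E\to2^{E^*}$ be maximal monotone.*

(i) *For each $x\in E$ there is a unique $y=J_Ax$ with $J(x-y)\in Ay$.*

(ii) *If the domain of $A$ is $E$ and $B$ is maximal monotone, then $A+B$ is maximal monotone.*

By (i), $J_A$ is of type (P) and $\mathcal F(J_A)=A^{-1}0$.

**Theorem 2.3** (Kakutani [10]; see also [1]). *A real Banach space of dimension at least three is a Hilbert space if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

## 3. Convergence of cutter iterations in planes and Hilbert spaces

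This section contains the positive half of the characterization. In a plane, cutter mappings decrease the distance to fixed points in a second norm. This is the classical antinorm, which reverses Birkhoff orthogonality; see Martini and Swanepoel [13].

**Lemma 3.1.** *If $\dim E=2$, then there is a norm $|\cdot|_a$ on $E$ such that $|z+v|_a>|z|_a$ whenever $v\ne0$ and $\langle z,Jv\rangle\ge0$.*

*Proof.* Take a linear bijection $\Omega\colon E\to E^*$ with $\langle x,\Omega x\rangle=0$ for all $x$, and put $|x|_a=\|\Omega x\|$. This norm is strictly convex.

Given $v\ne0$, let $w=\Omega^{-1}Jv$. Then $\langle w,Jv\rangle=0$, so $z=\alpha w+s_0v$ with $s_0=\langle z,Jv\rangle/\|v\|^2\ge0$. For every $s\in\mathbb R$,
$$|\alpha w+sv|_a\|v\|\ge|\langle v,\alpha Jv+s\Omega v\rangle|=|\alpha|\,\|v\|^2=|\alpha w|_a\|v\|.$$
The strictly convex function $s\mapsto|\alpha w+sv|_a^2$ therefore has its minimum at $0$ and increases strictly on $[0,\infty)$. Comparing its values at $s_0$ and $s_0+1$ proves the lemma. □

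The Hilbert space case of the next theorem is well known [6].

**Theorem 3.2.** *Suppose that $E$ is a Hilbert space or $\dim E\le2$. Let $T_n\colon E\to E$ be cutter mappings of type (P) with $F=\bigcap_n\mathcal F(T_n)\ne\emptyset$, let $x_1\in E$, and put $x_{n+1}=T_nx_n$. Then $\{x_n\}$ is bounded. If $\{T_n\}$ satisfies (Z2), then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* Put $v_n=x_n-x_{n+1}$, so that $\langle x_{n+1}-u,Jv_n\rangle\ge0$ for $u\in F$. In a Hilbert space this yields
$$\|x_{n+1}-u\|^2+\|v_n\|^2\le\|x_n-u\|^2.$$
Thus $\{x_n\}$ is bounded and $v_n\to0$. Under (Z2), any two weak cluster points $u,u'$ lie in $F$. Then $\langle x_n,u-u'\rangle$ converges, which forces $u=u'$.

Now let $\dim E=2$. By Lemma 3.1, $|x_n-u|_a$ is nonincreasing for each $u\in F$. Every cluster point $(z,v)$ of $\{(x_{n+1}-u,v_n)\}$ satisfies $\langle z,Jv\rangle\ge0$ and $|z+v|_a=|z|_a$, so $v=0$. Hence $v_n\to0$. Under (Z2), $\{x_n\}$ has a cluster point $u\in F$, and $|x_n-u|_a$ decreases to $0$. □

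## 4. Divergence of subgradient projections

In this section we show that Theorem 3.2 holds in no other space. The obstruction is a triple of functionals such that the direction of steepest descent of each one strictly increases their sum.

**Lemma 4.1.** *Suppose that $\dim E\ge3$ and $E$ is not a Hilbert space. Then there are $f_1,f_2,f_3\in E^*$ such that $f=f_1+f_2+f_3$ has norm one and*
$$\langle J^{-1}f_j,f\rangle<0\qquad(j=1,2,3).\tag{4.1}$$
*For any such functionals, the matrix $G_{ij}=\langle J^{-1}f_j,f_i\rangle$ has negative determinant.*

*Proof.* By Theorem 2.3, some two-dimensional subspace $W\subset E^*$ is not the range of a projection of norm one. Take a basis $w,w'$ of $W$. The span $V$ of $J^{-1}w$ and $J^{-1}w'$ has dimension two, because $J^{-1}$ is injective and homogeneous.

Assume that $J^{-1}W\subset V$. For $y\in W$ and $z\in V^\perp$, we then have
$$\|y\|^2=\langle J^{-1}y,y+z\rangle\le\|y\|\,\|y+z\|.$$
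Since $V^\perp$ has codimension two, it follows that $E^*=W\oplus V^\perp$ and that the projection onto $W$ has norm one. This is a contradiction.

Hence $J^{-1}(\alpha w+\beta w')\notin V$ for some $\alpha,\beta$, both necessarily nonzero. Put $w_1=\alpha w$, $w_2=\beta w'$, and $w_3=-w_1-w_2$. The vectors $J^{-1}w_j$ are linearly independent, so there is $e^*\in E^*$ with $\langle J^{-1}w_j,e^*\rangle=-1$ for all $j$. Let $f_j=w_j+\varepsilon e^*$, so that $f=3\varepsilon e^*$. Since $J^{-1}$ is norm-to-weak continuous, (4.1) holds for small $\varepsilon>0$. A common rescaling gives $\|f\|=1$.

For the last assertion, put $d_j=-\langle J^{-1}f_j,f\rangle>0$. Each column of $G+\operatorname{diag}(d_1,d_2,d_3)$ sums to zero. The principal minors of $G$ of orders one and two are nonnegative, since $G_{ii}=\|f_i\|^2$ and $|G_{ij}|\le\|f_i\|\|f_j\|$. Expanding in the $d_j$, we obtain
$$0=\det\bigl(G+\operatorname{diag}(d_1,d_2,d_3)\bigr)\ge\det G+d_1d_2d_3.\qquad\square$$

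**Theorem 4.2.** *Let $E$, $f_i$, and $f$ be as in Lemma 4.1. Put $H_i=\{x:\langle x,f_i\rangle\le0\}$ and $F=H_1\cap H_2\cap H_3$. Then $F$ has nonempty interior, and there is $c>0$ with the following properties.*

(i) *If $x_{n+1}=x_n-\sum_{i=1}^3t_{n,i}J^{-1}f_i$ with arbitrary $t_{n,i}\ge0$, then*
$$d(x_n,F)\ge\langle x_1,f\rangle+c\sum_{k<n}\|x_{k+1}-x_k\|.$$

(ii) *Let $g=\max_if_i$, and let $h(x)$ be any $f_i$ attaining this maximum at $x$. If $T=P_{g,h}$ or $T=P_{H_3}P_{H_2}P_{H_1}$, and $\langle x,f\rangle>0$, then*
$$d(T^nx,F)\ge(1+c)^n\langle x,f\rangle.$$

(iii) *Let $\lambda>0$ and $R_i=(1-\lambda)I+\lambda P_{\ker f_i}$. Then the linear operator $R_3R_2R_1$ has a real eigenvalue greater than one.*

*Proof.* Put $v_j=J^{-1}f_j$. Since $\det G\ne0$, both $\{f_j\}$ and $\{v_j\}$ are linearly independent. In particular, $F$ has nonempty interior. Define
$$c_0=\min_j\frac{-\langle v_j,f\rangle}{\|v_j\|}>0,\qquad B=3\max_j\|f_j\|\ge1,\qquad c=\frac{c_0}B.$$
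As $f\le0$ on $F$, we have $d(x,F)\ge\langle x,f\rangle$. If $y=x-\sum_it_iv_i$ with $t_i\ge0$, then
$$\langle y,f\rangle\ge\langle x,f\rangle+c_0\sum_it_i\|v_i\|\ge\langle x,f\rangle+c_0\|y-x\|.\tag{4.2}$$
This proves (i).

Let $\langle x,f\rangle>0$. The step from $x$ to $P_{g,h}x$ has length $g(x)/\|h(x)\|\ge\langle x,f\rangle/B$. The three steps of $P_{H_3}P_{H_2}P_{H_1}$ visit every $H_i$, so their total length is at least $\max_id(x,H_i)\ge\langle x,f\rangle/B$. All these steps have the form in (4.2). Hence $\langle Tx,f\rangle\ge(1+c)\langle x,f\rangle$ in both cases, and (ii) follows.

By (2.3), $R_3R_2R_1$ maps $\sum_j\xi_jv_j$ to $\sum_j\xi_j'v_j$, where
$$\xi_i'=\xi_i-\frac{\lambda}{G_{ii}}\Bigl(\sum_{j<i}G_{ij}\xi_j'+\sum_{j\ge i}G_{ij}\xi_j\Bigr).$$
This is the relaxed Gauss–Seidel iteration for $G$. It can be written as $L(\xi'-\xi)=-G\xi$, where $L$ is lower triangular with diagonal entries $G_{ii}/\lambda>0$. The polynomial $\det(G+sL)$ is negative at $0$ and positive for large $s$. Thus $(G+sL)\xi=0$ for some $s>0$ and $\xi\ne0$, and then $\xi'=(1+s)\xi$. This proves (iii). □

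We arrive at the characterization.

**Theorem 4.3.** *For a smooth, strictly convex, and reflexive real Banach space $E$, the following are equivalent.*

(i) *$E$ is a Hilbert space or $\dim E\le2$.*

(ii) *For every sequence $\{T_n\}$ of cutter mappings of type (P) on $E$ which has a common fixed point and satisfies (Z2), and every $x\in E$, the sequence $\{T_n\cdots T_1x\}$ converges weakly to a common fixed point.*

(iii) *Every cutter mapping of type (P) on $E$ has bounded orbits.*

(iv) *Every subgradient projection on $E$ has bounded orbits.*

(v) *For any three closed half spaces with a common point, the product of their metric projections has bounded orbits.*

(vi) *For any three closed hyperplanes through $0$, the product of their metric projections has bounded orbits.*

*Proof.* By Theorem 3.2 and Lemma 2.1, (i) implies each of the other statements. If (i) fails, Theorem 4.2 gives counterexamples to (iii)–(vi). The constant sequence $T_n=P_{g,h}$ from that theorem satisfies (Z2) by Lemma 2.1, so (ii) fails as well. □

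**Remark 4.4.** The divergence does not depend on a poor choice of subgradients. Fix $x$ with $\langle x,f\rangle>0$. Only countably many points $y$ are images of $x$ under finite products of the $P_{H_i}$. Choose $\gamma_i>0$ so that, at $x$ and at each such $y$, the positive numbers among $\gamma_i\langle y,f_i\rangle$ are distinct. Then $g=\max_i\gamma_if_i$ is differentiable along the orbit of $x$. The proof of (ii) in Theorem 4.2, with a smaller $c$, applies to every selection of $\partial g$.

## 5. Alternating metric projections in $\ell_p^3$

This section shows that two sets suffice in $\ell_p^3$ if one of them is curved. The reason is that near $(1,-1,0)$ the mapping (2.1) varies linearly in one direction and with the power $q-1$ in another.

**Theorem 5.1.** *Let $1<p<\infty$ and $p\ne2$. There are a plane $H$ and a closed convex set $C$ in $\ell_p^3$, both containing $0$, and a point $x\in H$ such that $\|(P_HP_C)^nx\|\to\infty$.*

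*Proof.* For $x=(\xi_1,\xi_2,\xi_3)$, we use the linear coordinates $r=\xi_1-\xi_2$, $\alpha=\xi_1+\xi_2$, and $\beta=\xi_3$. Put $(b,f)=(\alpha,\beta)$ if $q<2$, and $(b,f)=(\beta,\alpha)$ if $q>2$. Fix an even integer $m\ge2$ with $m|q-2|\ge\max\{2,q\}$, and define
$$H=\{r=0\},\qquad C=\{r\ge0,\ f\ge0,\ rf\ge b^m\}.$$
The set $C$ is convex, because $\sqrt{rf}$ is concave and $|b|^{m/2}$ is convex. By (2.3), $P_H$ leaves $b$ and $f$ unchanged.

Let $x_1\in H$ have $b=f=1$. Put $y_n=P_Cx_n$ and $x_{n+1}=P_Hy_n$, and write $\alpha_n,\beta_n,b_n,f_n$ for the coordinates of $x_n$.

Let $e$ be the vector with $r=b=0$ and $f=1$. Since $C+e\subset C$, (2.2) gives $\langle e,J(x_n-y_n)\rangle\le0$. As $e$ is $(0,0,1)$ or $(\frac12,\frac12,0)$, the number $\langle e,Jv\rangle$ always has the sign of $f(v)$. Hence $f_{n+1}\ge f_n\ge1$.

Near $y_n$, therefore, $C$ is given by the smooth inequality $g-r\le0$, where $g=b^m/f$. Let $\mu_n$ and $\nu_n$ be the values of $\partial g/\partial\alpha$ and $\partial g/\partial\beta$ at $y_n$. By (2.2), $J(x_n-y_n)$ is a nonnegative multiple of $(\mu_n-1,\mu_n+1,\nu_n)$. Thus, for some $t_n\ge0$,
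$$\begin{aligned}
\alpha_n-\alpha_{n+1}&=t_n\chi(\mu_n),\qquad \beta_n-\beta_{n+1}=t_n\psi(\nu_n),\\
b_{n+1}^m/f_{n+1}&\le r(y_n)=t_n\bigl(\psi(1+\mu_n)+\psi(1-\mu_n)\bigr).
\end{aligned}\tag{5.1}$$
Here $\chi(\mu)=\psi(1+\mu)-\psi(1-\mu)$ is odd and strictly increasing, with $\chi'(0)=2(q-1)$. We also have $\partial g/\partial b=mb^{m-1}/f$ and $\partial g/\partial f=-b^m/f^2$. So $b_n-b_{n+1}$ is $t_n$ times a number with the sign of $b_{n+1}$. By induction, $0<b_{n+1}\le b_n$.

Suppose that $\{f_n\}$ is bounded. If $\lim b_n>0$, the second line of (5.1) bounds $t_n$ away from $0$. The first line then bounds $b_n-b_{n+1}$ away from $0$, which is impossible. Hence $b_n\to0$.

Up to factors bounded above and below by positive constants, the pair $(f_{n+1}-f_n,\ b_n-b_{n+1})$ equals
$$t_n\bigl(b_{n+1}^{m(q-1)},\ b_{n+1}^{m-1}\bigr)\ \text{ if }q<2,\qquad t_n\bigl(b_{n+1}^{m},\ b_{n+1}^{(m-1)(q-1)}\bigr)\ \text{ if }q>2.$$
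By the choice of $m$, in both cases the second exponent exceeds the first by at least one. Consequently there is $c>0$ with
$$f_{n+1}-f_n\ge c\,\frac{b_n-b_{n+1}}{b_{n+1}}\ge c\log\frac{b_n}{b_{n+1}}.$$
Summing over $n$ contradicts the boundedness of $\{f_n\}$. Thus $f_n\to\infty$. □

## 6. Construction of mappings of type (P) with unbounded orbits

By (2.4), the step lengths along an orbit of a mapping of type (P) never increase. The exponential divergence of Section 4 is therefore impossible for a single such mapping. In this section we construct orbits which drift slowly along a ray.

As in Genel and Lindenstrauss [8], we first build the orbit and then obtain the mapping by extension. The end of each piece of the orbit uses a variant of the finite termination argument of Rockafellar [18].

In this section, $3\le\dim E<\infty$. For a fixed $e\in E\setminus\{0\}$ and $K\ge0$, we write $\Gamma_K=\{te:t\ge-K\}$.

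We say that $E$ satisfies the *condition (D)* if there are $e\ne0$, a nonzero $b\in E^*$ with $\langle e,b\rangle=0$, and $\Lambda>0$ with the following property. For each $K\ge1$, there are a maximal monotone operator $A$ with domain $E$ and points $z_1,\dots,z_N$ with $z_{n+1}=J_Az_n$ such that

- (D1) $0\in Aw$ for all $w\in\Gamma_K$;
- (D2) $\|z_1\|\le\Lambda$, $\|z_N\|\ge K/\Lambda$, and $Az_1$ has an element of norm at most $\Lambda$;
- (D3) $d(z_n,\Gamma_0)\le\Lambda$ and $\max\{0,\langle z_n,b\rangle\}\le\langle z_1,b\rangle$ for all $n$.

We assume (D) for the rest of the section and normalize $\|b\|=1$. The first lemma makes these finite orbits end exactly on the ray.

**Lemma 6.1.** *Let $M\ge0$ and $K>\varepsilon>0$. There are $N\ge2$ and a monotone family $\{(z_n,c_n)\}_{n=1}^N$, with $c_n=J(z_{n-1}-z_n)$ for $n\ge2$ and $c_N\ne0$, such that*

(i) *$\|z_1\|\le\varepsilon$, $\max_n\|z_n\|\ge K$, and $z_N\in\Gamma_M$;*

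(ii) *$\|c_n\|\le\varepsilon$, $d(z_n,\Gamma_M)\le\varepsilon$, and $\max\{0,\langle z_n,b\rangle\}\le\langle z_1,b\rangle$ for all $n$;*

(iii) *$\langle e,c_n\rangle\le0$ and $\langle z_n+Me,c_n\rangle\ge0$ for all $n$, and the latter inequality is strict for $n<N$.*

*Proof.* For $s>0$, replacing $A$ by $x\mapsto sA(x/s)$ multiplies orbits by $s$. Take $s=\varepsilon/(2\Lambda)$ and apply (D) with a sufficiently large parameter. We obtain an operator $A$ whose zeros include $\Gamma_M$, and a finite orbit of $J_A$ which starts at a point $z_1$ with $\|z_1\|\le\varepsilon$ and reaches norm greater than $K$. The set $Az_1$ has an element of norm at most $\varepsilon/2$. Both this orbit and $\Gamma_M$ lie in the closed convex set
$$Q=\{z:d(z,\Gamma_M)\le\varepsilon,\ \langle z,b\rangle\le\langle z_1,b\rangle\}.$$

Put $D=d(\cdot,\Gamma_M)$. For $0\le\eta\le\varepsilon/2$, the operator
$$A_\eta=A+N_Q+\eta\,\partial D$$
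is maximal monotone by Theorem 2.2. Its resolvent $T_\eta$ maps into $Q$ and fixes $\Gamma_M$ pointwise. The given finite orbit is also an orbit of $T_0$.

We claim that $y_k=T_{\eta_k}x_k\to T_0x$ whenever $\eta_k\to0$ and $x_k\to x$. By (1.1) with $u=0$, we have $\|x_k-y_k\|\le\|x_k\|$, so $\{y_k\}$ is bounded. Moreover, $J(x_k-y_k)$ is within distance $\eta_k$ of $A_0y_k$. Since the graph of $A_0$ is closed, every cluster point of $\{y_k\}$ equals $T_0x$. This proves the claim.

We may therefore fix $\eta>0$ such that the orbit of $z_1$ under $T_\eta$ still reaches norm greater than $K$. Denote this infinite orbit by $\{z_n\}$. Choose $c_1\in A_\eta z_1$ with $\|c_1\|\le\varepsilon$. For $n\ge2$, put $v_n=z_{n-1}-z_n$ and $c_n=Jv_n\in A_\eta z_n$. By (2.4), $\{\|c_n\|\}$ is nonincreasing, so (ii) holds.

Estimating the three summands of $A_\eta$ separately gives
$$\langle z_n-w,c_n\rangle\ge\eta D(z_n)\qquad(w\in\Gamma_M).\tag{6.1}$$
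Letting $w$ tend to infinity along the ray, we see that $\langle e,c_n\rangle\le0$.

Suppose that the orbit never meets $\Gamma_M$. Taking $w$ nearest to $z_n$ in (6.1), we get $\|c_n\|\ge\eta$. Thus $\|v_n\|$ decreases to some $\gamma>0$. By (2.4),
$$\|v_n+v_{n+1}\|\,\|v_n\|\ge\langle v_n+v_{n+1},c_n\rangle\ge\|v_n\|^2+\|v_{n+1}\|^2,$$
and uniform convexity yields $v_n-v_{n+1}\to0$.

If $v_{n_k}\to v$, then $z_{n_k}-z_{n_k+j}\to jv$ for every $j\ge1$. Hence $d(jv,\mathbb Re)\le2\varepsilon$ for all $j$, so $v\in\mathbb Re$. Since $\langle e,Jv\rangle\le0$, we have $v=-\gamma e/\|e\|$. The whole sequence $\{v_n\}$ thus converges to this $v$, and $z_n/n\to-v$. It follows that $\langle z_n,c_n\rangle/n\to-\gamma^2$, contrary to (6.1) with $w=0$.

Let $N$ be the first index with $z_N\in\Gamma_M$. The orbit is constant from then on, so (i) holds, $N\ge2$, and $c_N\ne0$. Finally, (6.1) with $w=-Me$ completes the proof of (iii). □

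We next join such pieces. A *chain* consists of points $x_0,\dots,x_m$, where $m\ge1$, and a *base point* $u$, such that the functionals $a_n=J(x_{n-1}-x_n)$ satisfy

- (C1) $\{(x_n,a_n)\}_{n=1}^m$ is monotone and $a_m\ne0$;
- (C2) $\langle e,a_n\rangle\le0$ for all $n$, and $x_m=u+Me$ for some $M\ge0$;
- (C3) $\langle x_n-u,a_n\rangle>0$ for $1\le n<m$, and $\langle x_m-u,a_m\rangle=0$.

**Lemma 6.2.** *For each chain there is $\rho>0$ with the following property. If*
$$\|u'-u\|\le\rho,\quad d(x,u'+\Gamma_0)\le\rho,\quad\|a\|\le\rho,\quad\langle x-u',a\rangle\ge0,$$
*then $\langle x_n-u',a_n\rangle>0$ and $\langle x_n-x,a_n-a\rangle>0$ for $1\le n<m$.*

*Proof.* We can write $x=u+te+y$ with $t\ge0$ and $\|y\|\le2\rho$. Hence
$$\langle x_n-x,a_n\rangle\ge\langle x_n-u,a_n\rangle-2\rho\|a_n\|,$$
while
$$\langle x_n-x,a\rangle\le\langle x_n-u',a\rangle\le\rho\,(\|x_n-u\|+\rho).$$
Both assertions follow from (C3) when $\rho$ is small. □

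**Lemma 6.3.** *For any $K,\delta>0$, every chain can be extended to a longer chain which contains a point of norm at least $K$ and whose base point is within distance $\delta$ of the old one.*

*Proof.* We first turn the last step toward the direction $b$. With $M$ as in (C2), let
$$\Sigma=\{a\in E^*:\|a\|=1,\ \langle e,a\rangle\le0,\ M\langle e,a\rangle=0\}.$$
This is a closed hemisphere or the unit sphere of a hyperplane, so it is connected because $\dim E\ge3$. It contains $b$ and $a_m/\|a_m\|$.

Let $a\in\Sigma$ be at distance less than one from $a_m/\|a_m\|$, and put $v=J^{-1}a$. Then $\langle v,a_m\rangle>0$. For $t>0$, set $x_{m+1}=x_m-tv$ and $u'=u-tv$. We have $a_{m+1}=ta$, $x_{m+1}=u'+Me$, and $\langle x_{m+1}-u',a_{m+1}\rangle=0$. For small $t$, also
$$\langle x_m-u',a_m\rangle=t\langle v,a_m\rangle>0,\qquad\langle x_m-x_{m+1},a_m-a_{m+1}\rangle=t\langle v,a_m\rangle-t^2>0.$$
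Together with Lemma 6.2, this shows that we have a new chain with the same $M$. All monotonicity inequalities between its last pair and the earlier pairs are strict.

Since $\Sigma$ is connected, finitely many such steps lead to the direction $b$. We take at least one step, and move the base point by at most $\delta/2$ in total. After renaming, we have a chain with $a_m=tb$ for some $t>0$ and
$$\langle x_n-x_m,a_n-a_m\rangle>0\qquad(1\le n<m).\tag{6.2}$$
Its last point is not part of the original chain, so we may alter it.

Apply Lemma 6.1 with this $M$, with $K+\|x_m\|+1$ in place of $K$, and with a small $\varepsilon$. Put
$$y=x_{m-1}-J^{-1}(tb+c_1)-z_1,\qquad u'=y-Me.$$
As $\varepsilon\to0$, we have $y\to x_m$ and $u'\to u$. We show that
$$x_0,\dots,x_{m-1},\ y+z_1,\dots,y+z_N$$
is a chain with base point $u'$ when $\varepsilon$ is small. Its new pairs are $(y+z_1,tb+c_1)$ and $(y+z_j,c_j)$ for $2\le j\le N$.

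The first new pair tends to $(x_m,a_m)$, so it is monotonically related to the earlier pairs by (6.2). The other new pairs are monotonically related to the earlier pairs by Lemma 6.2. Indeed, $u'+\Gamma_0=y+\Gamma_M$, and
$$\langle y+z_j-u',c_j\rangle=\langle z_j+Me,c_j\rangle\ge0.$$
The new pairs are monotone among themselves, because $\{(z_j,c_j)\}$ is monotone and $\langle z_1-z_j,tb\rangle\ge0$. This proves (C1).

The condition (C2) follows from $\langle e,b\rangle=0$, $\langle e,c_j\rangle\le0$, and $z_N\in\Gamma_M$.

For (C3), the indices $n<m$ are covered by Lemma 6.2. The new indices other than the last are covered by Lemma 6.1 (iii) and $\langle z_1+Me,tb\rangle\ge0$. Finally, $z_N+Me$ is a nonnegative multiple of $e$, so the two inequalities in Lemma 6.1 (iii) give $\langle z_N+Me,c_N\rangle=0$.

For small $\varepsilon$, we also have $\|u'-u\|\le\delta/2$ and $\max_j\|y+z_j\|\ge K$. □

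**Theorem 6.4.** *Let $E$ satisfy (D), where $3\le\dim E<\infty$. Let $X$ be a smooth, strictly convex, and reflexive Banach space containing $E$ isometrically as a linear subspace. Then there is a maximal monotone operator $A\colon X\to2^{X^*}$ such that $A^{-1}0\ne\emptyset$ and $J_A$ has an unbounded orbit.*

*Proof.* The points $x_0=J^{-1}b$ and $x_1=0$ form a chain with base point $0$. Apply Lemma 6.3 repeatedly, with $K=k$ and $\delta=2^{-k}$ at the $k$th stage. We obtain an unbounded sequence $\{x_n\}$, and the base points converge to some $u\in E$. By (C1) and (C3), the set
$$\bigl\{\bigl(x_n,J(x_{n-1}-x_n)\bigr):n\ge1\bigr\}\cup\{(u,0)\}$$
is monotone.

The duality mapping $J_X$ of $X$ satisfies $(J_Xv)|_E=Jv$ for $v\in E$. The set therefore remains monotone in $X\times X^*$ when $J$ is replaced by $J_X$. Any maximal monotone extension $A$ satisfies $0\in Au$ and $J_Ax_{n-1}=x_n$ for all $n$. □

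## 7. Divergence of the proximal point algorithm

In this section we verify (D) in three kinds of spaces. In $\ell_p^4$, a fast rotation plays the role of the alternation between two sets in Section 5.

**Lemma 7.1.** *If $1<p<\infty$ and $p\ne2$, then $\ell_p^4$ satisfies (D).*

*Proof.* For $x=(\xi_1,\dots,\xi_4)$, put
$$Rx=(-\xi_3,\ \xi_3,\ \xi_1-\xi_2,\ 0),\qquad\alpha=\xi_1+\xi_2,\qquad\beta=\xi_4.$$
Then $\langle x,Rx\rangle=0$. If $q<2$, let $(b,f)=(\alpha,\beta)$ and $e=(0,0,0,1)$. If $q>2$, let $(b,f)=(\beta,\alpha)$ and $e=(\frac12,\frac12,0,0)$. In both cases $Re=0$, $b(e)=0$, and $f(e)=1$, and the functionals $\xi_1-\xi_2$, $\xi_3$, $b$, $f$ form a coordinate system.

Given $K\ge1$, put $l=b-f/K$. For $0<\lambda\le1$ and $0<\theta\le1/10$, define
$$A=\lambda\bigl(R+\theta\,\partial[l-1]_+\bigr).$$
This operator is maximal monotone with full domain. It satisfies (D1), since $l\le1$ on $\Gamma_K$. On $\{l>1\}$ it coincides with $\lambda B$, where
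$$Bx=Rx+\theta l=(\mu-\xi_3,\ \mu+\xi_3,\ \xi_1-\xi_2,\ \nu).$$
Here $(\mu,\nu)=(\theta,-\theta/K)$ if $q<2$, and $(\mu,\nu)=(-\theta/K,\theta)$ if $q>2$. The number $\psi(\mu-s)+\psi(\mu+s)$ has the sign of $\mu$ for every $s$. Hence (2.1) gives
$$b(J^{-1}Bx)\ge0,\qquad f(J^{-1}Bx)\le0\qquad(x\in E).\tag{7.1}$$
Choose $z_1$ with $\xi_3=0$, $f=0$, $b=4$, and $\|Bz_1\|_q=1$.

*The continuous motion.* Let $x(\cdot)$ be any solution on $[0,\infty)$ of
$$\dot x=-J^{-1}Bx,\qquad x(0)=z_1.\tag{7.2}$$
The derivative of $\|Bx\|_q^2/2$ is $-\langle\dot x,R\dot x\rangle=0$, so $\|Bx\|_q=1$ throughout. Therefore $|\xi_3|\le1$, $|\xi_1-\xi_2|\le1$, and
$$\dot\xi_3=-\psi(\xi_1-\xi_2),\qquad\dot\alpha=-(q-1)\int_{\xi_3-\mu}^{\xi_3+\mu}|s|^{q-2}\,ds,\qquad\dot\beta=-\psi(\nu).$$

If $|\xi_3|\le1/10$, then $|\xi_1-\xi_2|^q\ge1-\frac25-\frac1{10}=\frac12$, and so $\frac12\le|\dot\xi_3|\le1$. Thus $\xi_3$ crosses $(-\frac1{10},\frac1{10})$ monotonically, and each complete crossing takes time at least $1/5$. A time interval $[0,\tau]$ contains at most $5\tau+2$ complete or partial crossings. For $\tau\ge1$ and $0<\sigma<1/10$, it follows that
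$$\operatorname{meas}\{t\in[0,\tau]:|\xi_3(t)|\le\sigma\}\le4\sigma(5\tau+2)\le28\sigma\tau.\tag{7.3}$$

Suppose that $q<2$. Then $f$ reaches $K$ at time $\tau=K^q\theta^{1-q}$. We always have $|\dot b|\le2\theta^{q-1}$, and $|\dot b|\le2\theta(\sigma/2)^{q-2}$ when $|\xi_3|>\sigma\ge2\theta$. By (7.3), the decrease of $b$ on $[0,\tau]$ is at most
$$K^q\bigl(56\sigma+2(\sigma/2)^{q-2}\theta^{2-q}\bigr).$$
This is less than one if we choose first $\sigma$ and then $\theta$ small.

Suppose that $q>2$, and take $\sigma=1/56$. On $[0,\theta^{1-q}]$, the coordinate $b$ decreases from $4$ to $3$. We have $\dot f\ge\sigma^{q-2}\theta/K$ when $|\xi_3|>\sigma$. By (7.3), $f$ increases on this interval by at least $\sigma^{q-2}\theta^{2-q}/(2K)$, which exceeds $K$ for small $\theta$.

In either case we can fix $\theta$ so that every solution of (7.2) has a time $\tau$ with
$$f(x(\tau))=K,\qquad 0\le f\le K\ \text{ and }\ 3\le b\le4\ \text{ on }[0,\tau].\tag{7.4}$$
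In particular, $l\ge2$ on this arc.

*The discrete orbit.* Define $z_{n+1}=J_{\lambda B}z_n$, that is,
$$z_{n+1}=z_n-\lambda J^{-1}Bz_{n+1}.$$
By (2.4), $\|Bz_n\|_q\le1$. The piecewise linear curves taking the value $z_n$ at time $(n-1)\lambda$ are therefore $1$-Lipschitz. By the Arzelà–Ascoli theorem and the continuity of $J^{-1}B$, they converge locally uniformly to a solution of (7.2) along some sequence $\lambda\to0$.

Take $\tau$ as in (7.4) for this solution, and let $N=\lfloor\tau/\lambda\rfloor+1$. For small $\lambda$ in the sequence, the points $z_1,\dots,z_N$ satisfy $l>1$, $f\ge-1$, and $b\ge2$, and $f(z_N)\ge K/2$. They therefore form an orbit of $J_A$. By (7.1), $b(z_n)\le b(z_1)=4$. The coordinates $\xi_1-\xi_2$ and $\xi_3$ of each $z_n$ have modulus at most one. Hence (D2) and (D3) hold with a constant independent of $K$. □

The next two examples show that dimension three is enough, and that regularity of the norm does not prevent divergence.

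**Lemma 7.2.** *The condition (D) is satisfied by*

(i) *some smooth and strictly convex space of dimension three;*

(ii) *some norms on $\mathbb R^5$, arbitrarily close to the Euclidean norm, whose squares are real analytic with positive definite Hessian away from $0$.*

*Proof.* In both cases $E=Y\times\mathbb R$, where $Y$ is a Euclidean space with norm $|\cdot|$. We identify $E^*$ with $Y\times\mathbb R$ by the Euclidean pairing, and define the norm $\mathcal N$ of $E^*$ so that
$$J^{-1}(a,0)=\nabla(\mathcal N^2/2)(a,0)=(a,\delta(a))\tag{7.5}$$
for a suitable function $\delta$.

Let $B$ be a linear monotone operator on $Y$, and put $A(y,t)=(By,0)$. For $z_1=(y_1,0)$, (7.5) gives
$$J_A^mz_1=\bigl((I+B)^{-m}y_1,\,-S_m\bigr),\qquad S_m=\sum_{n=1}^m\delta\bigl((I+B)^{-n}By_1\bigr).$$
Note that $|(I+B)^{-m}y_1|\le|y_1|$. Take $e=(0,-1)$ and $b=(y_1,0)$. Then (D) follows if, for a fixed $y_1\ne0$, we find a family of operators $B$ for which $|By_1|$ is bounded and the numbers $S_m$ are uniformly bounded below but not uniformly bounded above.

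(i) Let $Y=\mathbb C$, and consider the Weierstrass function
$$w(\vartheta)=\sum_{j\ge1}2^{-j}\cos(3^j\vartheta),$$
which satisfies $w(\vartheta+\pi)=-w(\vartheta)$. Let $\mathcal N_0$ be the support function of the symmetric compact set $\{(e^{i\vartheta},2w(\vartheta)):\vartheta\in\mathbb R\}$. It is a seminorm with $\mathcal N_0(a,0)=|a|$. At $(re^{i\vartheta},0)$ with $r>0$, the maximizing point is unique. So $\mathcal N_0$ is differentiable there, with gradient $(e^{i\vartheta},2w(\vartheta))$.

With $\gamma$ the standard Gaussian measure on $\mathbb C$, put
$$\mathcal N_1(a,s)=\int\mathcal N_0(a+s\zeta,s)\,d\gamma(\zeta),\qquad\mathcal N(a,s)^2=\frac{\mathcal N_1(a,s)^2+|a|^2+s^2}2.$$
The function $\mathcal N_1$ is a seminorm. For $s\ne0$ it equals $|s|\int\mathcal N_0(a/s+\zeta,1)\,d\gamma(\zeta)$, so it is smooth there. At $(a,0)$ with $a\ne0$, it has the same value and gradient as $\mathcal N_0$, by dominated convergence and $\int\zeta\,d\gamma=0$. Hence $\mathcal N$ is a smooth and strictly convex norm, and so is its dual. The identity (7.5) holds with $\delta(re^{i\vartheta})=rw(\vartheta)$.

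For $k\ge2$, let $\varphi=2\pi/3^k$, let $B$ be multiplication by $i\tan\varphi$, and let $y_1=-i$. Then $By_1=\tan\varphi<1$ and $(I+B)^{-1}=e^{-i\varphi}\cos\varphi$. Therefore
$$S_m=\sum_{j\ge1}2^{-j}\tan\varphi\ \operatorname{Re}\sum_{n=1}^m\zeta_j^n,\qquad\zeta_j=e^{i3^j\varphi}\cos\varphi.$$
For $j<k$ we have $\cos(3^j\varphi)\le\cos\varphi$, so $|1-\zeta_j|\ge\sin\varphi$. These indices contribute at most $2$ in absolute value.

For $j\ge k$ we have $\zeta_j=\cos\varphi$. The contribution of these indices is positive, and as $m\to\infty$ it tends to
$$2^{1-k}\frac{\sin\varphi}{1-\cos\varphi}=2^{1-k}\cot\frac{\pi}{3^k}.$$
This tends to infinity with $k$, as required.

(ii) Let $Y=\mathbb C^2$. For small $\kappa>0$, define
$$\mathcal N(a,s)^4=(|a|^2+s^2)^2+4\kappa s\operatorname{Re}(a_1^2\overline{a_2}).$$
The function $\mathcal N^2$ is even, homogeneous of degree two, and real analytic away from $0$. As $\kappa\to0$, it tends to $|a|^2+s^2$ in $C^2$ near the unit sphere. Thus $\mathcal N$ is a norm whose square has positive definite Hessian away from $0$. The dual norm has the same regularity, by the inverse function theorem applied to $\nabla(\mathcal N^2/2)$. The identity (7.5) holds with $\delta(a)=\kappa\operatorname{Re}(a_1^2\overline{a_2})/|a|^2$.

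For small $\varphi>0$, define $B$ by
$$I+B=\frac1{\cos2\varphi}\operatorname{diag}(e^{i\varphi},e^{2i\varphi}).$$
The diagonal entries of $B$ have nonnegative real parts, so $B$ is monotone. Moreover, $\delta((I+B)^{-1}a)=\delta(a)\cos2\varphi$. Take $y_1=(-i,-i)$. As $\varphi\to0$, we have $By_1/\varphi\to(1,2)$, and $\delta(1,2)=2\kappa/5$. Hence $S_m\ge0$ for small $\varphi$, and
$$\lim_{m\to\infty}S_m=\frac{\delta(By_1)\cos2\varphi}{1-\cos2\varphi}\sim\frac{\kappa}{5\varphi}\to\infty\qquad(\varphi\to0).\qquad\square$$

Combining these lemmas with Theorem 6.4 gives our result on the proximal point algorithm.

**Theorem 7.3.** *Let $X$ be a smooth, strictly convex, and reflexive real Banach space. Suppose that $X$ has a subspace linearly isometric to $\ell_p^4$ for some $p\in(1,\infty)\setminus\{2\}$, or to one of the spaces constructed in Lemma 7.2. Then there is a maximal monotone operator $A\colon X\to2^{X^*}$ with $A^{-1}0\ne\emptyset$ such that the sequence*
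$$x_{n+1}=(I+J^{-1}A)^{-1}x_n$$
*is unbounded for some $x_1\in X$. In particular, $X$ admits a mapping of type (P) with a fixed point and an unbounded orbit.*

**Corollary 7.4.** *Let $1<p<\infty$, and let $X$ be a real $L^p$ space of dimension at least four. Then every mapping of type (P) on $X$ with a fixed point has bounded orbits if and only if $p=2$.*

*Proof.* Four disjointly supported unit vectors span a copy of $\ell_p^4$. Apply Theorem 7.3 if $p\ne2$, and Theorem 3.2 if $p=2$. □

**Remark 7.5.** By Theorem 3.2, the dimension in Lemma 7.2 (i) cannot be lowered. For $1<p<2$, the space $\ell_p^4$ and the resolvent $T=J_A$ of Theorem 7.3 satisfy all the hypotheses of [3, Theorem 3.3]. Thus, for small $\beta>0$, every orbit of the modified mapping (1.2) converges to a fixed point of $T$, although $T$ itself has an unbounded orbit.

Theorem 4.3 is a complete classification, whereas Theorems 5.1 and 7.3 concern particular spaces. We have not determined all finite-dimensional spaces in which every mapping of type (P) with a fixed point has bounded orbits. In particular, the case of $\ell_p^3$ is not settled here.
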